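\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\loops}{\leadsto_{loop}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{A Compile-Time Approach to Detecting Loop Goals in Bounded Runs
of General Logic Programs without Local Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A goal is a loop goal if the symbol string of its selected subgoal contains
that of an ancestor as a subsequence. Loop goals are normally found by running
one query. We ask whether they can be sought for all queries at once. Over
finite signatures with a constant and a symbol of arity at least two, we decide
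in polynomial space whether a clause has a ground instance whose head loops into
a given body atom. For general logic programs without local variables, we decide
whether some ground instance of a query meets a loop goal within a given number
of steps. Both results rest on a new unification theorem: it is decidable whether
terms have ground instances whose symbol strings lie within prescribed edit
distances, even in the presence of disequations. The problem for programs becomes
undecidable if we ask for two successive loop goals or admit a local variable.
\end{abstract}

\section{Introduction}

Shen, You, Yuan, Shen and Yang \cite{SYY} proved that a generalized
SLDNF-derivation is infinite exactly when it contains an infinite chain of
\emph{loop goals}. To compare a subgoal with an ancestor, they flatten both into
strings of symbols and test whether the earlier string is a subsequence of the
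later one. A short chain of loop goals then serves as a warning of
non-termination, an idea developed into a prediction tool in \cite{SDV}.

The warning is issued at run time and concerns one query. The authors of
\cite{SYY} remark that compile-time methods have difficulty capturing the
features behind it. This suggests a question which, to our knowledge, has not
been studied.

\begin{quote}
Given a program, an atom $Q$ and a number $d$, can one decide whether
\emph{some} ground instance of $Q$ meets a loop goal in its first $d$ steps?
\end{quote}

The bound $d$ prevents the program from simulating a machine, so any difficulty
must come from the loop relation itself. There is such a difficulty even for a
single clause. The variables range over trees, but the comparison ignores the
tree structure, and deleting one symbol from a string can change the parents of
arbitrarily many subterms. We therefore have to solve word equations in which
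some unknowns must be well-formed terms. Word equations with bracketing
constraints are undecidable in general \cite{DGGM,CT}.

We obtain the following answers. The signature is always finite and has a
constant and a function symbol of arity at least two.

\begin{enumerate}
\item It is decidable whether terms have ground instances whose symbol strings
are within given edit distances and which satisfy given disequations. With
distances and arities in unary, polynomial space suffices if there are no
disequations or the arities are bounded (Theorem~\ref{th:edit}). This is the main
technical result.
\item Whether $A\theta$ loops into $B\theta$ for some ground $\theta$ is decidable
in polynomial space, and is at least as hard as solving word equations
(Theorem~\ref{th:pair}).
\item The question above is decidable for general logic programs without local
variables. If no body literal has more occurrences of a variable than the head of
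its clause, the same holds for chains of any given number of loop goals
(Theorem~\ref{th:prog}).
\item Neither restriction in the previous item can be dropped
(Theorem~\ref{th:undec}).
\end{enumerate}

Section~2 shows that a few edits change very little of the part of a string that
is covered by short subterms. Section~3 combines this fact with Je\.z's
recompression method \cite{Jez16} to prove the main result. Section~4 applies it
to loop goals. Section~5 compares our results with earlier ones, and Section~6
concludes.

\subsection{Preliminaries}

Throughout, $\Sigma$ is a finite signature containing a constant $e$ and a symbol
$f$ of arity at least two. It contains the function symbols of the terms and
programs under discussion, and ground substitutions take their values over
$\Sigma$. Arities are written in unary.

Terms and atoms are written in prefix notation, without parentheses, and so are
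words. The \emph{symbol string} $S_T$ of $T$ is this word with one special letter
$\mathcal X$ in place of each variable. We identify a ground term with its symbol
string. Lists get no special treatment: they are built from a binary symbol and a
constant, whereas \cite{SYY} spells them with brackets and bars.

A \emph{factor} of a word is a contiguous part of it. We write $u\preceq v$ if $u$
is a subsequence of $v$; this is the projection relation $\subseteq_{proj}$ of
\cite{SYY}. Common prefixes and suffixes cancel: $xuy\preceq xvy$ if and only if
$u\preceq v$.

We need only the following about the generalized SLDNF-tree of \cite{SYY}. Its
nodes are visited depth-first, with the left-most subgoal selected and the clauses
tried in textual order. A selected ground literal $\neg A$ starts a subsidiary
tree for $\leftarrow A$, which is abandoned at its first success. When a subgoal
is resolved with a clause, it and its ancestors become the \emph{ancestors} of the
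new body literals. The root of a subsidiary tree inherits the ancestors of
$\neg A$.

\begin{definition}[\cite{SYY}]
An atom $A$ \emph{loops into} an atom $B$, written $A\loops B$, if they have the
same predicate symbol and $S_A\preceq S_B$. A goal $G'$ is a \emph{loop goal} of
$G$ if the selected subgoal of $G$ is an ancestor of that of $G'$ and loops into it.
\end{definition}

A \emph{chain of $r$ loop goals} is a sequence of $r+1$ goals, each after the
first being a loop goal of its predecessor.

\begin{definition}
A variable of a clause is \emph{local} if it occurs in the body but not in the
head. A pair of atoms $(A,B)$ is \emph{non-duplicating} if no variable occurs more
often in $B$ than in $A$. A program is non-duplicating if, in every clause, the
head and the atom of each body literal form a non-duplicating pair.
\end{definition}

\begin{example}
Let $f$ be binary. The clause
\[
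p(f(f(X,Y),Z))\leftarrow p(f(X,f(Y,f(Z,e))))
\]
produces a loop goal when $X=Y=Z=e$, because $ffeee\preceq fefefee$. If the body
is changed to $p(f(X,f(Y,Z)))$, no ground instance does so. Head and body then have
the same length, so they would have to be equal, which requires $X=f(X,Y)$.
\end{example}

\section{Neutral Factors under Edits}

Let $\Gamma$ consist of $\Sigma$ and an infinite stock of \emph{auxiliary} unary
symbols. The \emph{weight} of a letter is its arity minus one, and the weight of a
word is the sum of the weights of its letters. Let $\omega\ge1$ be the largest
weight of a letter. Letters of weight $0$ are \emph{light}, and the others are
\emph{heavy}.

\begin{definition}
A word is \emph{neutral} if it has weight $0$ and no prefix of negative weight. A
neutral word is a \emph{prime} if it has length at least two and no nonempty proper
neutral prefix.
\end{definition}

A word is a concatenation of $m\ge1$ ground terms if and only if it has weight $-m$
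and all its proper prefixes weigh more than $-m$ \cite[Chapter~11]{Lot}. So the
ground terms are exactly the neutral words followed by a constant.

Every suffix of a neutral word has weight at most $0$, and every neutral word is a
concatenation of light letters and primes. The nonempty proper prefixes of a prime
have positive weight, and its nonempty proper suffixes have negative weight. Since
no letter weighs less than $-1$, a factor that starts with a letter of positive
weight and has weight at most $0$ starts with a prime. In particular, in a neutral
word or a concatenation of terms, each letter of positive weight starts a prime.

\begin{lemma}\label{le:nest}
If a prime factor and a neutral factor of a word share a position, then one
contains the other. If the prime properly contains the neutral factor, the latter
avoids the first and last positions of the prime.
\end{lemma}

\begin{proof}
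Otherwise their intersection is either a nonempty proper prefix of the prime and a
suffix of the neutral factor, or a nonempty proper suffix of the prime and a prefix
of the neutral factor. In both cases the signs of the weights conflict.
\end{proof}

\begin{definition}
A position of a word is \emph{$L$-covered} if it lies in a neutral factor of length
at most $L$.
\end{definition}

\begin{example}
Let $f$ be binary and let $T_1,\dots,T_n$ be ground terms. The terms
\[
f^{n+1}\,e\,e\,T_1\cdots T_n \qquad\text{and}\qquad f^{n+1}\,e\,T_1\cdots T_n\,e
\]
are two edits apart, yet every $T_i$ hangs from a different $f$ in each. All $n+1$
primes that start in the leading block of $f$'s are affected. For any fixed $L$,
however, the numbers of $L$-covered positions in that block differ by at most one.
\end{example}

This behaviour is general, and it is what makes our problem decidable.

\begin{theorem}\label{th:stable}
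Let $W=x_0c_1x_1\cdots c_kx_k$ and $W'=x_0c'_1x_1\cdots c'_kx_k$, where each $c_i$
and $c'_i$ is a letter or is empty. For every $L\ge 1$, at most $24k\omega^2$
positions of $x_0,\dots,x_k$ are $L$-covered in exactly one of $W$ and $W'$.
\end{theorem}

The proof uses a counting lemma.

\begin{lemma}\label{le:count}
Suppose that all prefixes of $z$ weigh at least $-a$ and all suffixes weigh at most
$b$. Then at most $a+\omega b$ positions of $z$ lie in no neutral factor of $z$.
\end{lemma}

\begin{proof}
Delete nonempty neutral factors for as long as possible, and call the result
$\bar z$. Inserting a neutral word into a neutral word gives a neutral word, so
every maximal interval of deleted positions is neutral in $z$. Hence it suffices to
bound $|\bar z|$, and $\bar z$ obeys the same prefix and suffix bounds as $z$.

The word $\bar z$ has no light letter and no prime factor. So it consists of at
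most $a$ constants followed by groups, each made of a letter of some weight $w>0$
and fewer than $w$ constants. A group has length at most $\omega$ and weight at
least $1$. By the suffix bound there are at most $b$ groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
By performing the edits one at a time, we may assume that $W=xcy$ and $W'=xc'y$.
Call a position of $x$ or $y$ \emph{lost} if it is $L$-covered in $W$ but not in
$W'$. A lost position lies in a neutral factor $F$ of $W$ with $|F|\le L$ that is
contained in neither $x$ nor $y$. So $F=x'cy'$ for a suffix $x'$ of $x$ and a prefix
$y'$ of $y$. Two such factors, those chosen for the left-most and the right-most
lost positions, together contain all lost positions.

Consider one of them, and let $z$ be $x'c'y'$ without its last letter. Then
$|z|\le L$, so no lost position lies in a neutral factor of $z$. Prefixes of
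$x'c'y'$ weigh at least $-(\omega+1)$, and its suffixes weigh at most $\omega+1$.
Thus Lemma~\ref{le:count} applies to $z$ with $a=\omega+1$ and $b=\omega+2$.
Counting the omitted letter, $F$ contains at most
$(\omega+1)(\omega+2)\le6\omega^2$ lost positions. There are therefore at most
$12\omega^2$ lost positions, and the same bound holds with $W$ and $W'$ exchanged.
\end{proof}

\section{Unifying Terms up to Bounded Edit Distance}

Write $u\preceq_k v$ if $u\preceq v$ and $|v|-|u|\le k$. Write $u\sim_k v$ if at
most $k$ insertions, deletions and replacements of single letters turn $u$ into
$v$. For $k=0$ both relations are equality.

\begin{definition}
An \emph{edit problem} is a finite conjunction of constraints $s\preceq_k t$,
$s\sim_k t$ and $s\neq t$. Here $s$ and $t$ are concatenations of terms, possibly
with variables, and $k$ is written in unary. A solution is a ground substitution
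under which all constraints hold between the resulting words.
\end{definition}

\begin{theorem}\label{th:edit}
Given $\Sigma$ and an edit problem, it is decidable whether the problem has a
solution. This can be done in polynomial space for problems without disequations,
and also for all problems if the arities are bounded by a constant.
\end{theorem}

We first translate edit problems into word equations. A \emph{system} is a list of
equations and disequations whose sides are words over $\Gamma$ and variables. Each
variable is either \emph{free}, and ranges over $\Gamma^*$, or \emph{neutral}, and
ranges over neutral words. The \emph{strings} of a solution are the values it gives
to the sides.

Given an edit problem, guess for each variable $X$ the last letter $a_X$ of its
value, and replace $X$ by $Y_Xa_X$ with $Y_X$ a neutral variable. Keep the
disequations. Replace each other constraint by two equations
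\begin{equation}\label{eq:script}
s=x_0c_1x_1\cdots c_jx_j,\qquad t=x_0c'_1x_1\cdots c'_jx_j .
\end{equation}
Here the $x_i$ are new free variables. We guess $j\le k$ and the words $c_i,c'_i$
over $\Sigma$ of length at most one, with all $c_i$ empty for a constraint
$s\preceq_k t$. Call the resulting system $S_0$, and let $n$ be its number of
symbols plus its number of sides. The edit problem is solvable if and only if some
such $S_0$ has a solution over $\Sigma$. Note that each free variable occurs exactly
twice.

\begin{lemma}\label{le:aux}
If $S_0$ has a solution over $\Gamma$, it has one over $\Sigma$.
\end{lemma}

\begin{proof}
We remove the auxiliary letters one at a time. To remove $g$, replace it everywhere
by a prime $\pi$ over $\Sigma$ that is longer than all the strings. Such a prime is
given by $f$, a large ground term, and a suitable number of $e$'s. Equations and
neutrality are preserved. By Lemma~\ref{le:nest} and the length of $\pi$, the only
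occurrences of $\pi$ in a new string are those that replaced $g$. So distinct strings
remain distinct.
\end{proof}

We now shrink a given solution step by step, adjusting the system as we go. Put
$D=2\omega+1$.

\begin{definition}
A \emph{contraction} selects disjoint neutral factors of the strings, called
\emph{chunks}, and replaces each by a new auxiliary letter. Two chunks get the same
letter if and only if they are equal words. Undoing all contractions made so far
turns a word into its \emph{expansion}. There are three kinds of contraction.
\begin{enumerate}
\item In a \emph{block contraction} the chunks are the maximal factors $g^i$, with
$g$ light and $i\ge1$.
\item In a \emph{pair contraction} the light letters are partitioned into left and
right letters. The chunks are the factors $gg'$ with $g$ left and $g'$ right.
\item A \emph{prime contraction} is allowed when some string has a prime factor and
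no string has two adjacent light letters. Its \emph{threshold} $L$ is the least
length of the expansion of a prime factor of a string. The chunks are all prime
factors whose expansion has length $L$.
\end{enumerate}
\end{definition}

A chunk of the third kind contains no smaller prime. So these chunks are disjoint by
Lemma~\ref{le:nest}. Each consists of one letter of positive weight, at most $\omega$
constants, and isolated light letters, and hence has length at most $D$.

Let $\sigma$ solve $S$, and fix a contraction. A chunk \emph{crosses} an occurrence
of a variable $z$ if it meets that copy of $\sigma(z)$ without being contained in it.
A position of $\sigma(z)$ is \emph{popped} if, at some occurrence of $z$, it lies in
a crossing chunk. The popped positions form a prefix $\alpha_z$ and a suffix
$\beta_z$. Put $\tau(z)=\alpha_zz\beta_z$, where $z$ now stands for the unpopped
part. If no unpopped position remains, put $\tau(z)=\alpha_z=\sigma(z)$, so that $z$
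disappears.

\begin{lemma}\label{le:pop}
Every chunk either is written out in $\tau(S)$, or lies in the unpopped part of a
variable and is a chunk at all its occurrences. Only light letters are popped from
neutral variables. Consequently, replacing the chunks in $\tau(S)$ and in the unpopped
parts gives a system $S'$ and a solution of it whose strings are the contracted strings.
\end{lemma}

\begin{proof}
Let a chunk contain an unpopped position at an occurrence of $z$. It does not cross
that occurrence, so it lies within $\sigma(z)$. At any other occurrence of $z$, its
positions again lie in a chunk. That chunk contains the unpopped position, so it too
lies within $\sigma(z)$, and by symmetry the two chunks have the same positions. Hence
none of these positions is popped. This proves the first claim.

The second claim is clear for blocks and pairs. If a prime chunk crosses a neutral
variable $Y$, it properly contains $\sigma(Y)$ by Lemma~\ref{le:nest}. Then
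$\sigma(Y)$ has no prime factor and so consists of light letters.

Neutral variables therefore keep neutral values. Equal strings are contracted alike
and contraction can be undone, so equations and disequations are preserved.
\end{proof}

The next lemma is the heart of the proof. Put $M=25n\omega^2$.

\begin{lemma}\label{le:size}
For every solution of $S_0$ over $\Sigma$ there is a finite sequence of contractions
in which every system has at most $6M$ symbols and the final strings have length at
most $2n$.
\end{lemma}

\begin{proof}
If some string has two adjacent light letters, we perform a \emph{round}, which is a
block contraction followed by a pair contraction. If not, we perform a prime
contraction when there is a prime factor, and stop when there is none.

After a block contraction adjacent light letters are distinct. Under a random
partition, each such pair is therefore a chunk with probability $1/4$. We choose a
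partition that makes chunks of at least a quarter of the adjacent light pairs written
in the system. If the system has no such pair, we choose one that yields a chunk
somewhere in the strings, if possible. Every round and every prime contraction
shortens the strings, so the process stops. Each string remains a concatenation of at
most $n$ terms. At the end it has no letter of positive weight and no adjacent light
letters, so its length is at most $2n$.

\emph{Heavy letters.} A current string arises from its initial string by collapsing
disjoint neutral factors to letters. Its heavy letters are thus positions of the
initial string, which we call \emph{alive}. By Lemma~\ref{le:nest}, each prime factor
of an initial string either lies within one collapsed factor or is the expansion of a
current prime factor. Conversely, the expansion of a prime is a prime.

It follows that after the prime contraction with threshold $L$, every initial prime
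of length at most $L$ lies within a collapsed factor, and that the thresholds increase.
A heavy position can die only in a prime contraction, inside an initial prime whose
length is the threshold. So, with $L$ the latest threshold,
\begin{equation}\label{eq:alive}
\text{a heavy position is alive if and only if it is not $L$-covered in its initial string.}
\end{equation}

Consider a heavy letter written in the current system but not in $S_0$. By
Lemma~\ref{le:pop} it was popped from a free variable $x_i$ of some pair of equations
\eqref{eq:script}. When it was popped, it lay in a chunk at one of the two occurrences
of $x_i$, and it died there. It is still alive at the other occurrence. By
\eqref{eq:alive}, it is $L$-covered in exactly one of the two initial strings of
\eqref{eq:script}. Theorem~\ref{th:stable} bounds the number of such letters by
$24j\omega^2$ for this pair of equations, and hence by $24n\omega^2$ in total. The
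number of variable occurrences never increases. So the heavy letters, variable
occurrences and sides of the system always number at most $M$ together.

\emph{Light letters.} Let $\lambda$ be the number of light letters in the system. By
the bound just proved, they form at most $M$ maximal segments. We show that
$\lambda\le4M$ holds after each round and each prime contraction, as it does initially.

A block contraction pops at most two blocks per variable occurrence, so it leaves
$\lambda_1\le\lambda+2n$ light letters. These form at least $\lambda_1-M$ adjacent
pairs. The pair contraction pops at most two letters per variable occurrence, and so
leaves at most
\[
\lambda_1-\tfrac14(\lambda_1-M)+2n\;\le\;\tfrac34\lambda+M\;\le\;4M
\]
light letters. Before a prime contraction no two light letters are adjacent, so
$\lambda\le M$. At most $2Dn\le M$ letters are popped, so the new system has at most
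$3M$ letters in all.

Thus there are never more than $5M$ light letters, even in the middle of a round, and
never more than $6M$ symbols.
\end{proof}

The algorithm will guess such a sequence of systems without knowing the solution. We
need conditions under which a guessed step can be reversed. Disequations require some
care, since expanding letters can make distinct words equal. For this reason we also
record the short factors of the strings.

Let $\Gamma(S)$ consist of all heavy letters and the light letters that occur in $S$.
A \emph{state} is a pair $(S,\Phi)$, where $\Phi$ is a set of words of length at most
$D$ over $\Gamma(S)$. A solution of the state is a solution of $S$ such that $\Phi$
contains every factor of a string that has length at most $D$ and is a word over
$\Gamma(S)$.

\begin{definition}\label{df:step}
A \emph{step} from $(S,\Phi)$ to $(S',\Phi')$ consists of a substitution $\tau$ and a
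morphism $h$. The morphism fixes all variables and letters except those in a set $C$ of
light letters of $S'$, and it is injective on $C$. We require the following.
\begin{enumerate}
\item[(i)] Each $\tau(z)$ has the form $\alpha_zz\beta_z$ or $\alpha_z$, where
$\alpha_z$ and $\beta_z$ are words over $\Gamma$ and are made of light letters if $z$
is neutral. Moreover $\tau(S)$ and $h(S')$ are identical.
\item[(ii)] One of three cases holds.
\begin{enumerate}
\item[(a)] Each $h(c)$, $c\in C$, is a positive power of a light letter, called the
\emph{base} of $c$. No base occurs in $S'$, and $\Phi'$ contains no word $cc'$ in which
$c,c'\in C$ have the same base.
\item[(b)] Each $h(c)$, $c\in C$, consists of two light letters and is not in $\Phi'$.
No letter is both the first letter of such a word and the second letter of such a word.
\item[(c)] Each $h(c)$, $c\in C$, is a prime of length at most $D$ that contains no
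smaller prime and is not in $\Phi'$.
\end{enumerate}
\item[(iii)] $\Phi$ contains every word over $\Gamma(S)$ of length at most $D$ that is
a factor of $h(\varphi)$ for some $\varphi\in\Phi'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:sound}
If there is a step from $(S,\Phi)$ to $(S',\Phi')$ and the latter has a solution, then
so does the former.
\end{lemma}

\begin{proof}
Let $\sigma'$ solve $(S',\Phi')$. Call a light letter \emph{foreign} if it occurs in a
value of $\sigma'$ but not in $S'$. After renaming, we may assume that no foreign
letter occurs in $S$ or in any $h(c)$ with $c\in C$. Put
$\sigma(z)=\alpha_z\,h(\sigma'(z))\,\beta_z$, or $\sigma(z)=\alpha_z$ if $z$
disappears. Since $h$ maps light letters to neutral words, neutral variables get
neutral values. By (i), the strings of $\sigma$ are the words $h(w)$, where $w$ ranges
over the strings of $\sigma'$. So the equations hold.

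Take a factor of some $h(w)$ that has length at most $D$ and is over $\Gamma(S)$. Let
$\varphi$ be the shortest factor of $w$ whose image contains this occurrence. Then
$|\varphi|\le D$, and $\varphi$ has no foreign letter. So $\varphi\in\Phi'$, and (iii)
puts the factor in $\Phi$.

For the disequations we show that $h(w)$ determines $w$. In case (a), $w$ contains no
base and no two adjacent letters with the same base. The maximal blocks of bases in
$h(w)$ are then exactly the images of the letters of $C$. In cases (b) and (c), no
$h(c)$ with $c\in C$ is a factor of $w$, since it contains no foreign letter and is not
in $\Phi'$. Also, two overlapping occurrences of words from $h(C)$ must coincide, by the
last condition of (b) or by Lemma~\ref{le:nest}. So the occurrences of these words in
$h(w)$ are again exactly the images of the letters of $C$. In every case, injectivity of
$h$ on $C$ lets us recover $w$.
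\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:edit}]
The algorithm guesses $S_0$ and a state $(S_0,\Phi_0)$. It then repeatedly guesses a step
to a state whose system has at most $6M$ symbols, and keeps only the current state. It
accepts when it has guessed a solution of the current state with values of length at most
$2n$. By Lemmas~\ref{le:sound} and~\ref{le:aux}, it accepts only solvable problems.

Conversely, let $S_0$ have a solution over $\Sigma$, and follow the contractions of
Lemma~\ref{le:size}. At each stage let $\Phi$ consist exactly of the factors of the
strings that have length at most $D$ and are over $\Gamma(S)$. For each contraction let
$C$ be the set of new letters that occur in $S'$, and let $h$ map them to their chunks.
Condition (i) is Lemma~\ref{le:pop}. Condition (ii) holds because all chunks have been
replaced, and in case (a) they were maximal. Condition (iii) holds because $h(\varphi)$
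is a factor of an old string for each $\varphi\in\Phi'$. So the algorithm can accept.

It remains to bound the space. Each of these steps involves polynomially many light
letters. The definitions are invariant under renaming light letters, so a fixed pool of
polynomially many names suffices. For pair and prime contractions, the words $\alpha_z$,
$\beta_z$ and $h(c)$ have length at most $2D$.

For a block contraction, each of these words is a product of at most two powers of
letters. Regard the exponents as positive integer unknowns. Comparing maximal blocks turns
the identity in (i) into linear equations. Add inequalities that fix the relative order of
the exponents of the words $h(c)$. For each of these exponents, also fix its value if it is
less than $D$, and require it to be at least $D$ otherwise. Every solution of this linear
system gives a step between the same two states. A solvable integer linear system has a
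solution whose bit length is polynomial in the size of the system \cite{Pap}. So we may
guess the exponents in binary and verify the step on words stored with binary exponents.

The set $\Phi$ has at most exponentially many words, which gives decidability. It has
polynomially many if $D$ is bounded. If there are no disequations, we omit $\Phi$ and all
conditions that mention it, as Lemma~\ref{le:sound} needs them only to preserve
disequations. In these two cases the algorithm uses polynomial space, and Savitch's theorem
removes the nondeterminism.
\end{proof}

\section{Detecting Loop Goals of General Logic Programs}

We begin with one pair of atoms, such as the head and a body atom of a clause.

\begin{theorem}\label{th:pair}
Given $\Sigma$ and atoms $A$ and $B$, one can decide in polynomial space whether
$A\theta\loops B\theta$ for some ground substitution $\theta$. Satisfiability of word
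equations over two letters reduces to this problem in polynomial time, even for a fixed
signature with one constant, two unary symbols and one binary symbol. In particular, the
problem is NP-hard.
\end{theorem}

Two lemmas are needed. The first shows that one of two possible cases is trivial and that
the other is an edit problem. Here $|B|$ is the length of $B$ as a word.

\begin{lemma}\label{le:dich}
Let $A=p\,s$ and $B=p\,t$ be atoms, where $s$ and $t$ are the concatenations of their
arguments.
\begin{enumerate}
\item If $(A,B)$ is non-duplicating and $\theta$ is ground, then $A\theta\loops B\theta$ if
and only if $s\theta\preceq_{|B|}t\theta$.
\item Otherwise, let $E$ be any finite set of disequations between terms, none with identical
sides. Then $A\theta\loops B\theta$ for some ground $\theta$ that satisfies $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $|t\theta|-|s\theta|\le|B|-|A|$, which gives the claim.

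In the second case let $X$ occur $m$ times in $A$ and more often in $B$. For two distinct
terms and a variable, at most one ground value of the variable makes the terms identical; to
see this, look at an outermost position where they differ. So we can give ground values to all
variables but $X$, one at a time, while keeping the sides of each disequation distinct. Let
$\ell$ be the length of $s$ after this.

There is a neutral word $z$ that contains every letter of $\Sigma$. Indeed, each non-constant
symbol can be followed by the right number of $e$'s, and $f$ can be followed by the right
number of copies of any constant. Put $X\theta=z^Ne$. For $N\ge\ell$ we get
\[
s\theta\preceq z^{mN+\ell}\preceq z^{(m+1)N}\preceq t\theta ,
\]
and all but finitely many $N$ satisfy $E$.
\end{proof}

The second lemma simulates concatenation by terms. Let $\Delta$ be an alphabet, whose letters
we regard as unary symbols, and let $\Sigma=\Delta\cup\{e,f\}$ with $f$ binary. Fix $m$, and
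let $J$ be the neutral word $(fe)^{m+1}$. A \emph{pattern} is a word $U=z_1\cdots z_j$ of
letters from $\Delta$ and variables, with $j\le m$. Let $T_i$ be $z_ie$ if $z_i$ is a letter,
$z_i$ if $z_i$ is a variable, and $e$ if $j<i\le m+1$. Define two sequences of $m+1$ terms,
\[
\lo(U)=T_1,\dots,T_{m+1}\qquad\text{and}\qquad \hi(U)=JT_1,\dots,JT_{m+1}.
\]

\begin{lemma}\label{le:code}
A finite set of constraints $U_i\preceq V_i$ between patterns has a solution in $\Delta^*$ if
and only if the constraints $\lo(U_i)\preceq\hi(V_i)$ have a solution in ground terms.
\end{lemma}

\begin{proof}
Erasing $e$ and $f$ turns a solution in terms into a solution in words.

Conversely, let $\sigma$ be a solution in words. For a variable with value $w_1\cdots w_l$, let
$\theta$ give the term $w_1Jw_2J\cdots Jw_le$, which is $e$ if $l=0$. For $w=w_1\cdots w_l$ put
$\widehat w=Jw_1J\cdots w_lJ$. The word $\lo(U)\theta$ is $U\sigma$ with either $J$ or at most
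$m+1$ copies of $e$ in each gap and at each end. The word $\hi(V)\theta$ is $V\sigma$ with a word
containing $J$ in each gap and at each end. So $U\sigma\preceq V\sigma$ implies
$\lo(U)\theta\preceq\widehat{U\sigma}\preceq\widehat{V\sigma}\preceq\hi(V)\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pair}]
The upper bound follows from Lemma~\ref{le:dich} and Theorem~\ref{th:edit}.

For the reduction, take a word equation $U=V$ over $\{a,b\}$. Using a standard pairing device
\cite{KMP}, put $U'=UaVUbV$ and $V'=VaUVbU$. Under any substitution $U'$ and $V'$ have the same
length. So $U'\preceq V'$ holds exactly when $UaV=VaU$ and $UbV=VbU$. These equations force $U$
and $V$ to have the same length, since otherwise one letter would be both $a$ and $b$. Hence they
hold exactly when $U=V$. By Lemma~\ref{le:code} we may take $A=p(\lo(U'))$ and $B=p(\hi(V'))$.
\end{proof}

We can now answer the question of the introduction.

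\begin{definition}
The \emph{$r$-loop problem} takes as input $\Sigma$, a general logic program $P$, an atom $Q$ and
a number $d$. It asks whether $Q$ has a ground instance $Q'$ such that the first $d$ nodes visited
in the generalized SLDNF-tree for $P\cup\{\leftarrow Q'\}$ contain a chain of $r$ loop goals.
\end{definition}

\begin{theorem}\label{th:prog}
The $1$-loop problem is decidable for general logic programs without local variables. For
non-duplicating general logic programs, the $r$-loop problem is decidable, with $r$ as part of
the input.
\end{theorem}

\begin{proof}
Non-duplicating programs have no local variables. So in both cases all goals are ground when the
query is. The construction of the tree then inspects terms only to test whether the selected atom
is an instance of a clause head. Visiting $d$ nodes takes at most $d$ tests per clause.

A \emph{cell} is a substitution $\sigma$ together with a finite set $E$ of disequations between
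terms. Its members are the atoms $Q\sigma\gamma$, where $\gamma$ is ground and satisfies $E$. We
compute finitely many cells whose members are exactly the ground instances of $Q$. Each cell will
carry a list of at most $d$ symbolic nodes, with their ancestor relation and with all variables
occurring in $Q\sigma$. For each member $Q\sigma\gamma$, the first $d$ nodes visited will be the
$\gamma$-instances of these nodes.

Start with the empty substitution and $E=\emptyset$. It suffices to show how to split a cell so
that the next test, of a symbolic atom $A$ against a head $H$, has one outcome on each part. Any
substitution made in splitting is also applied to $\sigma$, to $E$ and to the nodes built so far.

Split each variable of $A$ into the cases $g(Z_1,\dots,Z_l)$, with $g\in\Sigma$ and new variables
$Z_i$, and repeat this down to the depth of $H$. In each resulting case, either $A$ clashes with
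$H$ and the test fails, or $A$ has the symbols of $H$ at all non-variable positions of $H$. In the
latter case the test succeeds on exactly those ground instances that satisfy certain equations
$s_i=t_i$ between subterms of $A$, which come from the repeated variables of $H$. If these
equations are unifiable, form one part by applying their most general unifier. There $A$ is an
instance of $H$, and the corresponding instance of the body introduces no new variable. For each
$i$, form another part by adding $s_i\ne t_i$ to $E$. There the test fails.

It remains to examine each cell and each sequence $A_0,\dots,A_r$ of selected symbolic atoms with a
common predicate symbol, in which each atom is an ancestor of the next. We must decide whether some
ground $\gamma$ satisfies $E$ and
\[
A_0\gamma\loops A_1\gamma\loops\cdots\loops A_r\gamma .
\]
If all pairs $(A_i,A_{i+1})$ are non-duplicating, this is an edit problem by Lemma~\ref{le:dich}(1),
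and Theorem~\ref{th:edit} applies. This always happens for a non-duplicating program, because the
property is transitive and is preserved by substitution. The only other case is $r=1$ with
$(A_0,A_1)$ not non-duplicating. By Lemma~\ref{le:dich}(2), the answer is then positive exactly when
no disequation of $E$ has identical sides.
\end{proof}

Finally, we show that the restrictions of Theorem~\ref{th:prog} are needed.

\begin{theorem}\label{th:undec}
Let $\Sigma$ consist of one constant, three unary symbols and one binary symbol, and let $d=3$. The
following are undecidable, even for positive two-clause programs that terminate on every atomic query:
\begin{enumerate}
\item the $2$-loop problem for programs without local variables;
\item the $1$-loop problem for programs with one local variable.
\end{enumerate}
\end{theorem}

\begin{proof}
It is undecidable whether a finite set of equations of the forms $n_i=1$, $n_i+n_j=n_l$ and
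$n_in_j=n_l$ has a solution in natural numbers \cite{Mat}. We first express such a set by two
constraints on words over $\Delta=\{a,b,\#\}$. Recall that if $w$ is primitive, then $xw=wx$ if and
only if $x$ is a power of $w$ \cite[Chapter~1]{Lot}.

For each unknown take variables $y_i$ and $z_i$, with
\[
y_i\,ab=ab\,y_i,\qquad z_i\,aab=aab\,z_i,\qquad y_i\preceq z_i\preceq y_iy_i .
\]
Counting $b$'s in the first inequality and $a$'s in the second shows that the solutions are exactly
$y_i=(ab)^{n_i}$ and $z_i=(aab)^{n_i}$, for $n_i\ge0$. Express $n_i=1$ by $ab\preceq y_i\preceq ab$,
and $n_i+n_j=n_l$ by $y_l\preceq y_iy_j\preceq y_l$. For $n_in_j=n_l$ take a new variable $x$, with
\[
x\,y_iy_i\,aab=y_iy_i\,aab\,x,\qquad
y_ly_ly_j\preceq x\preceq z_lz_lz_j,\qquad
z_lz_j\preceq x\preceq y_ly_jy_ly_j .
\]
The word $(ab)^{2n_i}aab$ is primitive, as its two letter counts are coprime. So $x$ is its $q$-th
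power for some $q$. Counting $b$'s in the first chain gives $2n_l+n_j=2n_iq+q$. Counting $a$'s in the
second gives $n_l+n_j=n_iq+q$. Hence $q=n_j$ and $n_l=n_in_j$. Conversely, for these values $x$ is a
product of $n_l$ factors $abab$ and $n_j$ factors $aab$, and both chains follow from
$ab\preceq aab\preceq abab$.

Concatenate the left sides of all the commutation equations into $U_1$, and their right sides into
$V_1$. The two sides of each equation always have the same length, so $U_1\preceq V_1$ holds exactly
when all the equations do. In that case no variable contains $\#$. Join the left sides of all the
inequalities into $U_2$, and their right sides into $V_2$, using $\#$ as a separator. Given
$U_1\preceq V_1$, the constraint $U_2\preceq V_2$ then holds exactly when all the inequalities do. By
Lemma~\ref{le:code}, it is undecidable whether
\begin{equation}\label{eq:two}
\lo(U_1)\preceq\hi(V_1)\quad\text{and}\quad\lo(U_2)\preceq\hi(V_2)
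\end{equation}
have a common ground solution. Let $\bar X$ list the variables of \eqref{eq:two}.

For (1), put
\[
A=p(\lo(U_1),\lo(U_2),\bar X),\quad
B=p(\hi(V_1),\lo(U_2),\bar X),\quad
C=p(\hi(V_1),\hi(V_2),\bar X).
\]
Take the clauses $A\leftarrow B$ and $B\leftarrow C$, and let $Q=A$. Each sequence $\lo(U_i)$ ends in
$e$ and each sequence $\hi(V_i)$ ends in $Je$. So no instance of one of $A,B,C$ is an instance of
another, and the program terminates. The query $A\theta$ has a single derivation, which selects
$A\theta$, $B\theta$ and $C\theta$. By cancellation, these form a chain of two loop goals exactly when
$\theta$ solves \eqref{eq:two}.

For (2), let $Q=q(\bar X)$ and take the clauses
\begin{align*}
q(\bar X)&\leftarrow p(\lo(U_1),Z,\lo(U_2),\bar X),\\
p(\lo(U_1),Z,\lo(U_2),\bar X)&\leftarrow p(\hi(V_1),Z,\hi(V_2),\bar X).
\end{align*}
This program terminates for the same reason. A ground query $Q\theta$ selects two $p$-atoms. The symbol
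string of each contains exactly one $\mathcal X$, which stands for $Z$, and these two letters must be
matched. So the first atom loops into the second exactly when $\theta$ solves \eqref{eq:two}.
\end{proof}

\section{Related Work}

Loop goals were introduced in \cite{SYY}. Shen, De Schreye and Voets \cite{SDV} use them for queries
with unspecified ground inputs. They represent the inputs by special variables and look for loop goals
in the resulting symbolic tree, in order to predict termination. Our question concerns the ground
instances, whose symbol strings depend on the values of the inputs. The case splitting in the proof of
Theorem~\ref{th:prog} is the usual one from disunification \cite{CL}.

The closest decidability result is that of Boudet and Comon \cite{BC}, who decide the positive
existential theory of homeomorphic embedding on terms. That relation plays the role of $\loops$ in
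partial deduction \cite{Leu}. For signatures with only constants and unary symbols, which we have
excluded, $\loops$ on ground atoms is argumentwise homeomorphic embedding, so their theorem applies. In
general the two relations differ. Conjunctions of embedding constraints are decidable whatever their
number, whereas Theorem~\ref{th:undec} shows that two loop constraints suffice for undecidability.

Word equations were shown decidable by Makanin \cite{Mak}, and in polynomial space by Plandowski
\cite{Pla}. By Theorem~\ref{th:pair}, our polynomial space bound extends this result, and improving it
would improve the bound for word equations. Several neighbouring extensions are undecidable, including
visibly pushdown constraints \cite{DGGM,CT} and, according to a recent preprint, length constraints
\cite{WELC}. Context unification, which also mixes words and trees, is in polynomial space \cite{Jez14}.
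There the parts of a context to the left and right of its hole move together. Edits of a symbol string
can shift one part against the other, as in Example~2.1, and we know of no reduction of edit problems to
context unification.

Section~3 borrows its framework from Je\.z \cite{Jez16}: block and pair contractions, popping, the
choice of a partition, and the linear system for the exponents. Reversing a step by a morphism follows
Diekert, Je\.z and Plandowski \cite{DJP}, and prime contraction resembles the leaf compression of
\cite{Jez14}. What is new is to contract primes in order of their original length and to prove, through
Theorem~\ref{th:stable}, that this keeps the two sides of an edit constraint in step.

Undecidability results for the subsequence order have been obtained by Halfon, Schnoebelen and Zetzsche
\cite{HSZ}, Day et al.\ \cite{DGHMN}, and Baumann et al.\ \cite{BGTZ}; see also \cite{AMS} for string
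constraints. Theorem~\ref{th:undec} belongs to this family and is included to mark the limits of the
positive results. Its use of commutation and letter counts to multiply goes back to B\"uchi and Senger
\cite{BS}.

\section{Conclusions and Future Work}

Over finite signatures with a constant and a symbol of arity at least two, unification up to a bounded
number of edits of the symbol string is decidable. As a result, for general logic programs without local
variables, one can determine at compile time whether any ground instance of a query will raise a first
loop warning within a given number of steps. Longer chains can be handled for non-duplicating programs,
but not in general.

Two questions remain open. The problem of Theorem~\ref{th:pair} is NP-hard and in PSPACE, and we do not
know whether it is strictly harder than solving word equations. Also, the undecidability proof uses three
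unary symbols. We do not know whether the $2$-loop problem for programs without local variables is
decidable when the signature has only one binary symbol and one constant.

\begin{thebibliography}{99}\small

\bibitem{AMS} C. Aiswarya, S. Mal, and P. Saivasan. Satisfiability of context-free string constraints
with subword-ordering and transducers. In \emph{Proc. STACS}, 2024. arXiv:2401.07996.

\bibitem{BGTZ} P. Baumann, M. Ganardi, R. S. Thinniyam, and G. Zetzsche. Existential definability over
the subword ordering. \emph{Logical Methods in Computer Science} 19(4), 2023.

\bibitem{BC} A. Boudet and H. Comon. About the theory of tree embedding. In \emph{Proc. TAPSOFT},
LNCS 668, 1993.

\bibitem{BS} J. R. B\"uchi and S. Senger. Definability in the existential theory of concatenation and
undecidable extensions of this theory. \emph{Z. Math. Logik Grundlagen Math.} 34, 1988.

\bibitem{CT} L. Ciobanu and D. Turaev. Visibly pushdown languages in groups. arXiv:2604.22375, 2026.

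\bibitem{CL} H. Comon and P. Lescanne. Equational problems and disunification. \emph{J. Symbolic
Computation} 7, 1989.

\bibitem{DGGM} J. D. Day, V. Ganesh, N. Grewal, and F. Manea. On the expressive power of string
constraints. \emph{Proc. ACM Program. Lang.} 7 (POPL), 2023.

\bibitem{DGHMN} J. D. Day, V. Ganesh, P. He, F. Manea, and D. Nowotka. The satisfiability of extended
word equations: the boundary between decidability and undecidability. arXiv:1802.00523, 2018.

\bibitem{DJP} V. Diekert, A. Je\.z, and W. Plandowski. Finding all solutions of equations in free groups
and monoids with involution. \emph{Information and Computation} 251, 2016.

\bibitem{HSZ} S. Halfon, P. Schnoebelen, and G. Zetzsche. Decidability, complexity, and expressiveness of
first-order logic over the subword ordering. In \emph{Proc. LICS}, 2017.

\bibitem{Jez14} A. Je\.z. Context unification is in PSPACE. In \emph{Proc. ICALP}, 2014. arXiv:1310.4367.

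\bibitem{Jez16} A. Je\.z. Recompression: a simple and powerful technique for word equations.
\emph{J. ACM} 63(1), 2016.

\bibitem{KMP} J. Karhum\"aki, F. Mignosi, and W. Plandowski. The expressibility of languages and
relations by word equations. \emph{J. ACM} 47(3), 2000.

\bibitem{Leu} M. Leuschel. Homeomorphic embedding for online termination of symbolic methods. In
\emph{The Essence of Computation}, LNCS 2566, 2002.

\bibitem{Lot} M. Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.

\bibitem{Mak} G. S. Makanin. The problem of solvability of equations in a free semigroup.
\emph{Mat. Sbornik} 103, 1977.

\bibitem{Mat} Y. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{Pap} C. H. Papadimitriou. On the complexity of integer programming. \emph{J. ACM} 28(4), 1981.

\bibitem{Pla} W. Plandowski. Satisfiability of word equations with constants is in PSPACE.
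\emph{J. ACM} 51(3), 2004.

\bibitem{WELC} \emph{Satisfiability of word equations with length constraints is undecidable}. Preprint,
arXiv:2612.13897, 2026.

\bibitem{SDV} Y.-D. Shen, D. De Schreye, and D. Voets. Termination prediction for general logic programs.
\emph{Theory and Practice of Logic Programming} 9(6), 2009. arXiv:0905.2004.

\bibitem{SYY} Y.-D. Shen, J.-H. You, L.-Y. Yuan, S. S. P. Shen, and Q. Yang. A dynamic approach to
characterizing termination of general logic programs. \emph{ACM Transactions on Computational Logic}
4(4), 2003. arXiv:cs/0204031.

\end{thebibliography}

\end{document}
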